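\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\score}{score}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Learning discrete graphical models from low-order marginals:\\ a computational threshold at half the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the graph of a discrete pairwise graphical model can be recovered efficiently from its low-order marginals. The two-way tables determine the graph, and raw samples reveal it in polynomial time. We prove that recovering it from the two-way tables is nevertheless NP-hard under randomized reductions. This holds for zero-field Ising models of degree four whose couplings are bounded above and below by constants. At degree three the problem is polynomial. More generally, for every even $k$, marginals of order $k$ suffice for such models up to degree $2k-2$, and the problem is hard from degree $2k$ on. For categorical variables and degree $\Delta$, marginals of order $\lceil\Delta/2\rceil+2$ suffice. Our algorithms run in polynomial time and need a logarithmic number of samples.
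\end{abstract}

\section{Introduction}

\paragraph{Motivation.} Barik and Honorio~\cite{BH} proposed to learn the skeleton of a discrete Bayesian network by regressing each encoded variable on all the others. They chose a quadratic loss over the logistic loss, so that their assumptions would concern only pairs of nodes. As a result, their estimator sees the data only through its two-way tables. The same is true of inverse covariance methods and of the mean-field inversions of statistical physics~\cite{NZB}. The guarantees for such methods come with extra conditions, such as incoherence or decay of correlations. Could a better algorithm, working from the same tables, do without them? If not, how large must the tables be?

For Bayesian networks with unrestricted conditional probability tables, small marginals simply lack the information: a noisy parity is invisible to them. The real test is the following class, in which the interactions are themselves pairwise and the two-way tables are sufficient statistics.

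\begin{definition}[Pairwise Model]
A pairwise model with graph $G=([n],E)$ is a distribution of $n$ variables, each taking $q$ values, of the form
\[
\prob(x)\propto\exp\Big(\sum_i\psi_i(x_i)+\sum_{ij\in E}\psi_{ij}(x_i,x_j)\Big).
\]
It is an \emph{Ising model} if the values are $\pm1$, $\psi_i=0$ and $\psi_{ij}=J_{ij}x_ix_j$. The variables are then called spins and the $J_{ij}$ couplings. Thus all our Ising models have zero field.
\end{definition}

\paragraph{Related work.} Two-way tables suffice for trees~\cite{CL,LW}, and linear regression succeeds on tree-like Ising models at high temperature~\cite{MOK}. Bento and Montanari~\cite{BM} showed that several particular algorithms fail when correlations have long range. Given raw samples, bounded-degree models can be learned at every temperature in polynomial time from $O(\log n)$ observations~\cite{BMS,Bresler,VMLC,KM}. For degree $\Delta$, marginals of order $\Delta+1$ are enough, since they give the logistic loss of every candidate neighborhood. Jayakumar et al.~\cite{JSVLM} recently studied the ground between these cases. They learn Ising models efficiently from statistics whose order grows linearly with the width $\max_i\sum_j|J_{ij}|$. For Bayesian networks with unrestricted tables and in-degree $\Delta$, Liu and Chen~\cite{LC} show that marginals of order $\Delta+1$ determine the equivalence class of a faithful model and that smaller ones need not.

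\paragraph{Learning from marginals is hard.} The closest lower bounds are due to Bresler, Gamarnik and Shah~\cite{BGS} and to Montanari~\cite{Montanari}. They show that it is hard to compute single-node parameters from single-node means on a known graph. Their results do not address the recovery of edges, or inputs as rich as the full covariance matrix. A reduction for our problem faces a different obstacle. It must write down \emph{all} low-order marginals of a model that encodes a hard problem, without solving that problem.

\paragraph{Contributions.}
\begin{enumerate}
\item Assuming $\mathrm{NP}\ne\mathrm{RP}$, the graph of an Ising model of degree $\Delta$ can be recovered from its covariance matrix in polynomial time if and only if $\Delta\le3$.
\item Under the same assumption, no fixed order of marginals works for all degrees. The least order that suffices for Ising models is exactly $2\lfloor\Delta/4\rfloor+2$ whenever $\Delta\not\equiv3\pmod 4$.
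\item Order $\lceil\Delta/2\rceil+2$ suffices for all categorical pairwise models, and for Bayesian networks with logistic tables and a known ordering. For pairwise models this is optimal when $4$ divides $\Delta$.
\end{enumerate}

\section{Preliminaries}

For a set $T$ of spins, $\chi_T$ denotes their product and $\E\chi_T$ is a moment of order $|T|$. Every function of spins is a unique multilinear polynomial, and its degree is the degree of that polynomial. We use one observation repeatedly:
\begin{equation}\label{eq:parity}
\text{if $Q$ depends on at most $j+1$ spins and $Q(-s)=(-1)^jQ(s)$, then $\deg Q\le j$.}
\end{equation}
Indeed, the monomial of degree $j+1$ has the wrong parity. We write $X_{\bar r}$ for all variables except $X_r$. The parameters $q,\Delta,\alpha,\beta,k$ below are constants, and $O(\cdot)$, $c$ and $C$ may depend on them.

\section{Problem Description}

A \emph{$(k,\epsilon)$-summary} of a model lists, for every set $S$ of at most $k$ nodes and every $x_S$, a rational number within $\epsilon$ of $\prob(X_S=x_S)$. For spins, this is equivalent to listing the moments of order at most $k$, up to a constant factor in $\epsilon$. An algorithm \emph{recovers the graph} from $(k,\epsilon)$-summaries if, given any such summary, it outputs $G$ with probability at least $2/3$.

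\subsection{Our Main Assumption}

We make only the assumption under which learning from raw samples is known to be easy.

\begin{assumption}\label{as:main}
The graph has maximum degree at most $\Delta$, and all potentials are bounded by $\beta$ in absolute value. For each edge $ij$ there are values $e,e',f,f'$ with
\[
|\psi_{ij}(e,f)-\psi_{ij}(e',f)-\psi_{ij}(e,f')+\psi_{ij}(e',f')|\ge4\alpha .
\]
\end{assumption}

We denote this class by $\calP(q,\Delta,\alpha,\beta)$ and its Ising models by $\calI(\Delta,\alpha,\beta)$. For the latter, the conditions on potentials say that $\alpha\le|J_{ij}|\le\beta$ on edges. Each value of a node has conditional probability at least $p_0=e^{-2(\Delta+1)\beta}/q$ given the other nodes. Hence each assignment to $j$ nodes has probability at least $p_0^j$.

The following standard fact (compare~\cite{SW}) shows that any difficulty is computational.

\begin{lemma}\label{lem:info}
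If two models in $\calI(\Delta,\alpha,\beta)$ have different graphs, then some entry of their covariance matrices differs by at least $c/n$.
\end{lemma}
(The proof is in Appendix~\ref{app:info}.)

\section{Modeling}

This section describes the hard instances and the estimators. Fix $k\ge2$, put $d=2k-1$, and set
\begin{gather*}
\tanh\beta_0=\tfrac{81}{100},\qquad \tanh\beta_1=\tfrac9{10},\qquad
m=\tfrac{180}{181}\big(1-\sinh^{-4}(2\beta_0)\big)^{1/8}=0.994\ldots,\\
\tau=\tfrac9{10}m=0.894\ldots,\qquad \theta=(3/4)^d .
\end{gather*}
Then $1<\beta_0<\beta_1<3/2$ and $\theta<\tau^{2d}$. The numbers $m$ and $\tau$ are algebraic, so they can be computed to $\ell$ bits in time polynomial in $\ell$.

\subsection{Substitute Model}

We first find a substitute for an edge. Let $\pi$ be the Ising model on a star with center $u$ and leaves $x_1,\dots,x_d$:
\[
\pi(x,u)=\frac12\prod_{p=1}^d\frac{1+\tau ux_p}{2}.
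\]
Let $\Maj$ be the multilinear polynomial that computes the majority of $d$ spins, and put $g(x)=\Maj(x/\tau)$. On two stars, define
\begin{align*}
\mu_1(x,u,y,v)&=\pi(x,u)\,\pi(y,v)\,(1+\theta uv),\\
\mu_0(x,u,y,v)&=\pi(x,u)\,\pi(y,v)\,(1+\theta g(x)g(y)).
\end{align*}
In $\mu_1$ the centers are joined by an edge. In $\mu_0$ that edge is replaced by a many-body interaction among the leaves $z=(x,y)$.

\begin{lemma}\label{lem:sub}
The function $g$ is odd and $|g|\le\tau^{-d}$. Both $\mu_0$ and $\mu_1$ are positive probability distributions, and their moments of order at most $k$ agree.
\end{lemma}
(The proof is in Appendix~\ref{app:sub}.)

The rest of the model must give the leaves the weight $W_0$ when the edge is absent and $W_1$ when it is present, where
\[
W_0(z)=\tfrac12\big(1+\theta g(x)g(y)\big),\qquad W_1(z)=\tfrac12 .
\]
Both are even functions with values in $(0,1)$.

\subsection{Our Model}\label{sec:model}

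Let $F$ be a Boolean formula of large length $\ell$ with one marked variable. We call $F$ a \emph{$b$-instance} if it has exactly one satisfying assignment and the marked variable has value $b\in\{0,1\}$ there. From $F$ we build Ising models $\calM_0(F)$ and $\calM_1(F)$ that differ in one edge.

The first ingredient is a circuit that produces the weight $W_b$ while hiding $b$ from any $k$ of its wires. Wires, including inputs, take values $\pm1$. A \emph{computation} is an assignment to the wires that respects all gates.

\begin{lemma}\label{lem:circuit}
From $F$ one can construct in polynomial time a circuit $\calC$ of AND and NOT gates whose inputs include $z\in\{\pm1\}^{2d}$. For each set $T$ of at most $k$ wires, one can also compute a function $G_T$ of at most $|T|$ coordinates of $z$. If $F$ is a $b$-instance, then:
\begin{enumerate}
\item The number of accepting computations with a given $z$ is an even function of $z$, proportional to $W_b(z)+O(2^{-\ell})$.
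\item The average of $\chi_T$ over these computations is $G_T(z)$.
\end{enumerate}
\end{lemma}
(The proof is in Appendix~\ref{app:circuit}.)

The second ingredient imitates a spin of large degree by a piece of the square lattice, which we call a \emph{magnet}.

\begin{lemma}\label{lem:magnet}
Given integers $R>k$ and $\lambda\ge C$, one can construct in time polynomial in $R$ and $\lambda$ an Ising model $\Gamma$ of maximum degree four with couplings in $\{\beta_0,\beta_1\}$. It has $R$ distinguished spins $t=(t_1,\dots,t_R)$ of degree two, called terminals. There is a $\pm1$-valued function $Y$ of its spins with the following property. For every set $T$ of at most $k$ spins, there is a polynomial $Q_T$ of degree at most $|T|$ such that
\begin{equation}\label{eq:magnet}
\sum_{s\in\{\pm1\}}\ \sum_{t'\in\{\pm1\}^R}\Big|\E_\Gamma\big[\chi_T\one\{Y=s,\,t=t'\}\big]-Q_T(s,t')\cdot\frac12\prod_{j=1}^R\frac{1+mst'_j}{2}\Big|\le2^{-\lambda}.
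\end{equation}
Here $Q_\emptyset=1$, $|Q_T|\le1$, and $Q_T$ involves at most $k+1$ variables. Its coefficients can be computed to within $O(2^{-\lambda})$ in polynomial time.
\end{lemma}
(The proof is in Appendix~\ref{app:magnet}.)

We now assemble the model. Introduce a reference spin $s_0$ and a spin $s_j$ for each wire $j$ of $\calC$, for a total of $h$ spins. Wire $j$ carries the value $s_0s_j$, or equivalently the bit $\sigma_j=(1+s_0s_j)/2$. Let $\Phi(s)$ be the sum of the following penalties:
\begin{itemize}
\item $\sigma_1\sigma_2-2(\sigma_1+\sigma_2)\sigma_3+3\sigma_3$ for an AND gate with inputs $\sigma_1,\sigma_2$ and output $\sigma_3$;
\item $(\sigma_1+\sigma_2-1)^2$ for a NOT gate with input $\sigma_1$ and output $\sigma_2$;
\item $1-\sigma$ for the output $\sigma$ of the circuit.
\end{itemize}
Then $\Phi=0$ on accepting computations and $\Phi\ge1$ otherwise. Moreover, $4\Phi(s)=\mathrm{const}-\sum_{i<j}a_{ij}s_is_j$ with integers $a_{ij}$. In the model, $z=(x,y)$ denotes the spins of the $2d$ distinguished input wires, so these wires carry $s_0z$.

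Put $M=h+\ell$ and $R=k+1+M\sum_{i<j}|a_{ij}|$. The model $\calM_b(F)$ has one magnet for each $s_j$, two further spins $u$ and $v$, and the following edges. Each terminal is used at most once.
\begin{itemize}
\item There are $M|a_{ij}|$ edges of coupling $\sign(a_{ij})\beta_1$ between terminals of magnets $i$ and $j$.
\item The spin $u$ is joined with coupling $\beta_1$ to one terminal of the magnet of each $x_p$. The spin $v$ is joined in the same way to the magnet of each $y_p$.
\item If $b=1$, there is an edge $uv$ of coupling $\artanh\theta$.
\end{itemize}
Let $K$ be $3/2$ times the number of these edges for $b=1$, and build the magnets with $\lambda=\lceil3K\rceil+h+\ell$. Both models have $n=\ell^{O(1)}$ spins and belong to $\calI(2k,\theta,3/2)$.

\subsection{Our Estimator}

Fix a node $r$ and two of its values $e\ne e'$. The log-odds $H=\log[\prob(X_r=e\mid X_{\bar r})/\prob(X_r=e'\mid X_{\bar r})]$ is a sum of functions of single neighbors. Split a guess for $H$ into two such sums $H_1+H_2$, each involving half of the guessed neighbors, and put
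\begin{equation}\label{eq:phi}
\phi=\one\{X_r=e\}\exp(-H_1)-\one\{X_r=e'\}\exp(H_2).
\end{equation}
If the guess is right, then $\E[\phi\mid X_{\bar r}]=0$. We select the guess for which $\phi$ is least correlated with all single variables. The two halves never occur in the same term, so this needs marginals of order only $\lceil\Delta/2\rceil+2$.

\section{Main Result}

\subsection{Statement of Main Theorem}

\begin{theorem}\label{thm:main}
Let $k\ge2$ be even.
\begin{enumerate}
\item There is $c>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers the graph of every model in $\calI(2k,(3/4)^{2k-1},3/2)$ from $(k+1,2^{-n^c})$-summaries. This holds even if all couplings but one are given to the algorithm.
\item If $\Delta\le\max(2k-2,3)$, then for all $\alpha,\beta$ there is a constant $\epsilon>0$ such that the graph of every model in $\calI(\Delta,\alpha,\beta)$ can be recovered from $(k,\epsilon)$-summaries in time $O(n^{\Delta+2})$.
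\item For all $q,\Delta,\alpha,\beta$ there is a constant $\epsilon>0$ such that the graph of every model in $\calP(q,\Delta,\alpha,\beta)$ can be recovered from $(\lceil\Delta/2\rceil+2,\epsilon)$-summaries in time $O(n^{\Delta+2})$.
\end{enumerate}
\end{theorem}

Say that order $k$ \emph{suffices} at degree $\Delta$ if, for all values of the other parameters, the graph can be recovered in polynomial time from $(k,n^{-C})$-summaries for some $C$. Let $k_{\calI}(\Delta)$ and $k_{\calP}(\Delta)$ be the least orders that suffice for Ising models and for pairwise models.

\begin{corollary}
Suppose that $\mathrm{NP}\ne\mathrm{RP}$ and $\Delta\ge1$. Then $k_{\calI}(\Delta)=2$ if and only if $\Delta\le3$. Furthermore,
\[
2\lfloor\Delta/4\rfloor+2\ \le\ k_{\calI}(\Delta)\ \le\ k_{\calP}(\Delta)\ \le\ \lceil\Delta/2\rceil+2,
\]
and the first inequality is an equality whenever $\Delta\not\equiv3\pmod4$.
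\end{corollary}

For the lower bound, apply the first statement with $k=2\lfloor\Delta/4\rfloor$ when $\Delta\ge4$, and note that order one never suffices. For the upper bounds, apply the second statement with $k=2\lfloor\Delta/4\rfloor+2$, and the third statement.

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Several tools come from earlier work. Lemma~\ref{lem:circuit} uses the secure computation protocol of Ben-Or, Goldwasser and Wigderson~\cite{BGW}, with the multiplication step of~\cite{GRR}. Such protocols were used to make witnesses locally uninformative in~\cite{IKOS}. Broadbent and Grilo~\cite{BG} used local simulation to prove hardness of the consistency problem for quantum marginals. Encoding a spin by the phase of a gadget follows Sly~\cite{Sly}. The function~\eqref{eq:phi} is a relative of interaction screening~\cite{VMLC} and of Bennett's acceptance ratio identity~\cite{Bennett}.

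\subsection{Illustrative Example}

For $k=2$ we have $d=3$, $\theta=27/64$ and
\[
g(x)=\frac{x_1+x_2+x_3}{2\tau}-\frac{x_1x_2x_3}{2\tau^3}.
\]
\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.8]
\node[circle,draw] (u) at (0,0) {$u$};
\node[circle,draw] (v) at (2.5,0) {$v$};
\foreach \i in {1,2,3}{
\node[draw] (x\i) at (-2,2-\i) {$x_{\i}$};
\node[draw] (y\i) at (4.5,2-\i) {$y_{\i}$};
\draw (u)--(x\i); \draw (v)--(y\i);}
\draw[dashed,thick] (u)--(v);
\end{tikzpicture}
\caption{The edge in question. Squares stand for magnets.}\label{fig:stars}
\end{figure}

Under both $\mu_0$ and $\mu_1$, the correlations are those of the tree in Figure~\ref{fig:stars} with the dashed edge included. For example, $\E[ux_i]=\tau$, $\E[uv]=\theta$ and $\E[x_iy_j]=\theta\tau^2$. Yet under $\mu_0$ the spins $u$ and $v$ are independent given the leaves. In $\calM_b(F)$, the satisfying assignment of $F$ decides which explanation is the true one. The graph has degree four, and every coupling has absolute value between $0.42$ and $1.5$.

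\subsection{Sample and Time Complexity}

The second and third statements need only constant accuracy. By Hoeffding's inequality and a union bound, $O(\log(n/\delta))$ samples give such a summary with probability $1-\delta$. Each table may be estimated from its own batch of samples, so no record has to be observed in full.

The first statement covers every algorithm whose correctness rests on the entrywise accuracy of its tables. It also covers arbitrary algorithms that receive empirical tables from independent batches of polynomial size. Indeed, the reduction can simulate such batches to exponentially small error in total variation. It does not cover algorithms that exploit the joint fluctuations of tables computed from one common sample.

\section{Concluding Remarks}

Passing from the logistic loss to a quadratic loss has a computational price that no refinement of the algorithm can remove. From degree four on, an efficient method based on two-way tables needs an assumption beyond Assumption~\ref{as:main}. Tables on about half of a neighborhood remove that need.

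Our lower bound concerns undirected models at low temperature. It also applies to Bayesian networks observed under selection, since an Ising model is the law of the sources of a network of in-degree two given evidence on its sinks. We do not prove it for Bayesian networks without selection. For Ising models and even $k\ge4$, the single degree $\Delta=2k-1$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Let $ij$ be an edge of exactly one of the models $\prob,\prob'$. Let $S$ consist of $i$ and its neighbors in either graph. The conditional log-odds of $X_i$ differ by at least $2\alpha$ at some assignment to $S\setminus\{i\}$. So some assignment to $S$ has probabilities whose ratio is at least $e^\alpha$, and these differ by at least $\alpha p_0^{2\Delta+1}$. By Pinsker's inequality,
\[
c\le\mathrm{KL}(\prob\|\prob')+\mathrm{KL}(\prob'\|\prob)=\sum_{r<r'}(J_{rr'}-J'_{rr'})(\E X_rX_{r'}-\E'X_rX_{r'}).
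\]
The claim follows because $\sum_{r<r'}|J_{rr'}-J'_{rr'}|\le n\Delta\beta$. \qed

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

Majority is odd, and hence so is $g$. We have
\[
g(x)=\sum_{x'\in\{\pm1\}^d}\Maj(x')\prod_{p=1}^d\frac{1+x'_px_p/\tau}{2},
\]
and the absolute values of the products sum to $\tau^{-d}$. Thus $|g|\le\tau^{-d}$ and $\mu_0>0$. Both $\mu_0$ and $\mu_1$ have mass one, because $\E_\pi g=\E_\pi u=0$.

Let $A$ be a set of at most $k-1$ leaves. Given $u$, the variables $x_p/\tau$ are independent with mean $u$. By multilinearity,
\[
\E_\pi[g(x)\mid u,x_A]=\Maj(x_A/\tau,u,\dots,u)=u .
\]
The last equality holds because at least $k$ of the $2k-1$ arguments equal $u$, which makes the polynomial constant in the others. So $\E_\pi[g\chi]=\E_\pi[u\chi]$ for every monomial $\chi$ in $(x,u)$ of degree at most $k-1$.

For a monomial $\chi(x,u)\chi'(y,v)$ of degree at most $k$,
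\[
\E_{\mu_1}[\chi\chi']-\E_{\mu_0}[\chi\chi']=\theta\big(\E_\pi[u\chi]\,\E_\pi[v\chi']-\E_\pi[g\chi]\,\E_\pi[g\chi']\big).
\]
If $\chi$ or $\chi'$ is constant, both products vanish. Otherwise both monomials have degree at most $k-1$, and the products are equal. \qed

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

For $b\in\{0,1\}$, compute integers $N_b(z)=N_b(-z)\in[1,2^\ell]$ within $1$ of $2^\ell W_b(z)$. Consider $P=2d\ge2k+1$ parties. The input of party $p$ consists of $z_p$ and a bit string $\zeta_p$. Read $\zeta_1\oplus\dots\oplus\zeta_P$ as an assignment $\omega$ for $F$ followed by an integer $\iota\in[0,2^\ell)$. Let $\calC_0$ be a NAND circuit of polynomial size that accepts exactly when $F(\omega)=1$ and $\iota<N_{b(\omega)}(z)$, where $b(\omega)$ is the marked bit.

\paragraph{The protocol.} Fix a finite field of characteristic two and distinct nonzero elements $e_1,\dots,e_P$. To \emph{deal} a value, a party chooses a uniformly random polynomial of degree at most $k$ with that constant term, and sends its value at $e_p$ to each party $p$, itself included. Let $\Lambda$ be the linear form that recovers the constant term of a polynomial of degree less than $P$ from its values at $e_1,\dots,e_P$.
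\begin{enumerate}
\item Each party deals each of its input bits. The values received are the \emph{shares} of that bit.
\item For each gate of $\calC_0$ in turn, each party deals one minus the product of its shares of the two inputs. Each party then applies $\Lambda$ to the $P$ values it received. The result is its share of the gate's output.
\item Finally, $\Lambda$ is applied to the shares of the output of $\calC_0$. The protocol accepts if the result is $1$.
\end{enumerate}
Since $2k<P$, induction shows that the shares of each wire of $\calC_0$ lie on a polynomial of degree at most $k$ whose constant term is the bit on that wire. So the protocol accepts exactly when $\calC_0$ does, whatever the random coefficients are.

Implement each deal and each application of $\Lambda$ by a Boolean circuit of constant size. Treat the bits of the random coefficients as further inputs. This gives $\calC$. Each wire outside step 3 is \emph{owned} by the party that holds or computes it. If $F$ is a $b$-instance, the number of accepting computations with a given $z$ is $N_b(z)$ times a fixed power of two. This proves the first claim.

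\paragraph{Privacy.} Fix $z$ and choose an accepting computation uniformly. Let $I_0$ be the set of owners of wires in $T$, and extend it to a set $I$ of exactly $k$ parties. Since $|I_0|<P$, the strings $\zeta_p$ with $p\in I_0$ are independent and uniform. The random coefficients are uniform and independent of all parties' inputs.

Call the values sent to members of $I$, in all deals, the \emph{base variables}. Whatever its constant term, a dealt polynomial takes independent uniform values at $k$ distinct nonzero points. Going through the deals in order, we see that the base variables are independent, uniform, and independent of the parties' inputs.

Every share held by a member of $I$ is a function of at most $P$ base variables. A polynomial dealt by $p\in I_0$ is determined by its $k$ base variables and its constant term. That term is an input bit of $p$ or a function of two shares of $p$. So each wire owned by $p$ is a known function of $O(1)$ base variables and at most one input bit of $p$. In step 3, all output shares are determined by the $k$ shares of $I$ and the constant term $1$. So the wires of that step are also known functions of $O(1)$ base variables.

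Thus $\chi_T$ is a known function of $(z_p)_{p\in I_0}$ and $O(1)$ independent uniform bits. Averaging over these bits gives $G_T$, without knowledge of the satisfying assignment. \qed

\section{Proof of Lemma~\ref{lem:magnet}}\label{app:magnet}

We use three classical facts. The first two concern the square lattice at coupling $\beta_0$, which exceeds the critical value.
\begin{enumerate}
\item[(a)] The mean of a spin in a finite region is largest under the all-plus boundary condition. Under that condition, it decreases to $m^*=(1-\sinh^{-4}(2\beta_0))^{1/8}$ as the region grows~\cite{FV,Yang}. It is at most $m^*+Ce^{-cL}$ for a spin at distance at least $L$ from the boundary~\cite{BLP}.
\item[(b)] With free boundary, any $L$ given edges all have unequal endpoint spins with probability at most $(1-\tanh\beta_0)^L$. This holds because such edges are closed in the random-cluster coupling, where each edge is open with conditional probability at least $\tanh\beta_0$~\cite{Grimmett}.
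\item[(c)] For a planar graph with rational edge weights $w_{ij}$, the sum $\sum_x\prod_{ij}(1+w_{ij}x_ix_j)$ can be computed in polynomial time as a Pfaffian~\cite{Fisher}.
\end{enumerate}

\paragraph{Construction.} Take the lattice rectangle $[0,3L(R+1)]\times[-2L,2L]$ with coupling $\beta_0$ and free boundary. For $j\in[R]$, subdivide the edge from $(3Lj,0)$ to $(3Lj+1,0)$ by a spin $t_j$, with coupling $\beta_1$ on both halves. Since $\tanh^2\beta_1=\tanh\beta_0$, the law of the lattice spins is unchanged. Given those spins, the mean of $t_j$ is $\tanh(2\beta_1)=180/181$ times the average of its two neighbors.

Let the box $B_j$ consist of the spins at sup-distance less than $L$ from $(3Lj,0)$, including $t_j$. Let the \emph{frame} be the $L$ outermost layers of the rectangle. If the frame contains a cycle of equal spins surrounding the boxes, let $Y$ be the sign of the outermost such cycle. Otherwise let $Y$ be the spin at a fixed corner. Flipping all spins flips $Y$.

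If there is no such cycle, planar duality gives a self-avoiding dual path that crosses $L$ edges, all with unequal endpoint spins. By (b), the probability of this is at most
\[
p=4|\Gamma|\,(3\cdot0.19)^L .
\]

\paragraph{The terminals follow $Y$.} The event that a given cycle is the outermost one depends only on spins on or outside it. On this event, its interior has the constant boundary condition $Y$. By (a), $\E[Yt_j]\ge m-2p$.

Let $\calF$ be generated by the spins outside all boxes, and put $m_j=\E[t_j\mid\calF]$. By (a), $|m_j|\le m^+:=m+Ce^{-cL}$. Since $Y$ is $\calF$-measurable,
\[
\E|m_j-m^+Y|=m^+-\E[Yt_j]\le m^+-m+2p .
\]
Therefore
\begin{equation}\label{eq:follow}
\E|m_j-mY|\le\eta:=2(m^+-m)+2p .
\end{equation}
Choose $L=O(\lambda+\log R)$ so that $R\eta\le2^{-\lambda}$.

\paragraph{The polynomial $Q_T$.} Let $I$ index the boxes that meet $T$, so that $|I|\le|T|$. Define $Q_T(Y,t)=\E[\chi_T\mid Y,t_I]$. By spin-flip symmetry and~\eqref{eq:parity}, it has degree at most $|T|$.

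The boxes are independent given $\calF$. So the expectation in~\eqref{eq:magnet} equals
\[
\E\Big[\chi_T\one\{Y=s,\,t_I=t'_I\}\prod_{j\notin I}\frac{1+m_jt'_j}{2}\Big].
\]
Replace each $m_j$ with $j\notin I$ by $mY$. By~\eqref{eq:follow}, the absolute errors sum to at most $(R-|I|)\eta$ over $(s,t')$. The result is
\[
Q_T(s,t')\,\prob(Y=s,\,t_I=t'_I)\prod_{j\notin I}\frac{1+mst'_j}{2}.
\]
In the same way, replacing this probability by $\frac12\prod_{j\in I}(1+mst'_j)/2$ costs at most $|I|\eta$. This proves~\eqref{eq:magnet}. It also shows that the events on which we conditioned have probability bounded below by a constant.

\paragraph{Computation.} Expanding indicators into monomials reduces the computation of $Q_T$ to that of $\E\chi_U$ and $\E[Y\chi_U]$ for $U\subseteq T\cup\{t_j:j\in I\}$. Pick $j\notin I$. By~\eqref{eq:follow}, $\E[t_j\chi_U]=\E[m_j\chi_U]$ is within $\eta$ of $m\,\E[Y\chi_U]$. So only ordinary moments of $\Gamma$ are needed.

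Odd moments vanish. An even monomial is a product of terms $x_ix_j$ over a set of edges of a spanning tree. Since $x_ix_j(1+wx_ix_j)=w(1+w^{-1}x_ix_j)$, its mean is a known multiple of a ratio of two sums as in (c). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Proof of the first statement.} Let $F$ be a $b$-instance. We show how to compute each moment $\E\chi_S$ of $\calM_b(F)$ with $|S|\le k$ to within $O(2^{-\ell})$, in polynomial time and without knowing $b$. In each step below, a monomial is replaced by a polynomial of no larger degree. That polynomial has $O(1)$ bounded coefficients, which do not depend on $b$ and can be computed to within $O(2^{-\ell})$.

\emph{Step 1: from magnets to stars.} The model is obtained from independent magnets and uniform $u,v$ by reweighting with $e^{U}$. Here $|U|\le K$, and $U$ depends only on $u$, $v$ and the terminals. Let $\calM'$ be the model in which magnet $j$ is replaced by a uniform spin $s_j$ with conditionally independent terminals of mean $ms_j$, before the same reweighting.

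Let $S_j$ be the part of $S$ in magnet $j$. The moment $\E\chi_S$ is the ratio of the unweighted means of $\chi_Se^U$ and $e^U$. Apply~\eqref{eq:magnet} to one magnet at a time. In total, the numerator and the denominator each change by at most $he^K2^{-\lambda}$, and the denominator is at least $e^{-K}$. Hence
\[
\Big|\E\chi_S-\E_{\calM'}\Big[\chi_{S\cap\{u,v\}}\prod_jQ_{S_j}\Big]\Big|\le2he^{2K}2^{-\lambda}\le2^{-\ell}.
\]

\emph{Step 2: removing terminals.} In $\calM'$, condition on $(s,u,v)$. The terminals split into independent groups of size one or two, each adjacent to at most two conditioned spins. By~\eqref{eq:parity}, the conditional mean of a monomial in one group has no larger degree than the monomial. So it is enough to compute moments of $(s,u,v)$ of order at most $k$.

Summing out the interior of a path multiplies the hyperbolic tangents of its couplings. With $J_0=\artanh(\frac9{10}m^2)>1$, the law of $(s,u,v)$ is therefore proportional to
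\[
\exp(-4MJ_0\Phi(s))\;\pi(x,u)\,\pi(y,v)\,(1+b\theta uv).
\]
The last three factors lie between two positive constants. Some $s$ has $\Phi(s)=0$, so the event $\Phi\ge1$ has probability $O(2^he^{-4M})=O(2^{-\ell})$. At this cost, we condition on $\Phi=0$.

\emph{Step 3: removing the circuit.} Given $(s_0,z,u,v)$, the wires now form a uniformly random accepting computation with input $s_0z$. For a set $T$ of at most $k$ remaining spins, Lemma~\ref{lem:circuit} gives
\[
\E[\chi_T\mid s_0,z,u,v]=s_0^{|T|}G_T(s_0z).
\]
This involves at most $|T|+1$ spins, so by~\eqref{eq:parity} it has degree at most $|T|$.

\emph{Step 4: the two stars.} We are left with moments of $(s_0,z,u,v)$ of order at most $k$. By the first claim of Lemma~\ref{lem:circuit}, $s_0$ is uniform and independent of $(z,u,v)$. The law of $(z,u,v)$ is within $O(2^{-\ell})$ of the law proportional to
\[
W_b(z)\,\pi(x,u)\,\pi(y,v)\,(1+b\theta uv),
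\]
which is $\mu_b$. By Lemma~\ref{lem:sub}, we may use the moments of $\mu_1$ whatever $b$ is.

\emph{The reduction.} Moments of the odd order $k+1$ vanish. Since $n=\ell^{O(1)}$, we have computed a $(k+1,2^{-n^c})$-summary of $\calM_b(F)$, for some constant $c>0$ and all large $\ell$. We also know every coupling except that of $uv$. A recovery algorithm tells us whether $uv$ is an edge, and so reveals $b$.

Given an arbitrary formula, mark each variable in turn. Run this procedure with a time limit, and take majority votes to reduce the error. Accept only if the resulting assignment satisfies the formula. This rejects every unsatisfiable formula, and accepts every uniquely satisfiable formula with probability at least $1/2$. By the theorem of Valiant and Vazirani~\cite{VV}, such a polynomial-time algorithm implies $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Proof of the third statement.} Fix $r$ and $e\ne e'$. The log-odds $H$ is a constant plus at most $\Delta$ functions of single nodes, with each term bounded by $2\beta$. A \emph{candidate} is a pair $(H_1,H_2)$ of such sums on disjoint sets of at most $\lceil\Delta/2\rceil$ and $\lfloor\Delta/2\rfloor$ nodes other than $r$. Their terms take values in the grid $\epsilon\mathbb Z\cap[-2\beta,2\beta]$. There are $O(n^\Delta)$ candidates. With $\phi$ as in~\eqref{eq:phi}, put
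\[
\score=\max_{i\ne r,\ f}\big|\E[\phi\,\one\{X_i=f\}]\big|,\qquad D=H-H_1-H_2 .
\]
A $(\lceil\Delta/2\rceil+2,\epsilon)$-summary gives each score to within $C\epsilon$ in time $O(n)$. Here and below, $c$ and $C$ do not depend on $\epsilon$. Directly,
\[
\E[\phi\mid X_{\bar r}]=\prob(X_r=e'\mid X_{\bar r})\,\exp(H_2)\,(\exp(D)-1).
\]
The first two factors lie between positive constants, and $D$ is bounded. Hence $\score\le C\|D\|_\infty$ and $\E[\phi D]\ge c\,\E D^2$. Since $D$ depends on at most $2\Delta$ nodes, $\E D^2\ge p_0^{2\Delta}\|D\|_\infty^2$. Also, $D$ is a combination of $O(1)$ indicators $\one\{X_i=f\}$ with bounded coefficients, so $\E[\phi D]\le C\score$. Altogether,
\begin{equation}\label{eq:score}
c\|D\|_\infty^2\le\score\le C\|D\|_\infty .
\end{equation}

Rounding $H$ gives a candidate with score at most $C\epsilon$. So the candidate with the least estimated score has $\|D\|_\infty\le C\sqrt\epsilon$, which is less than $\alpha$ for small $\epsilon$. Changing $X_i$ does not change $H$ if $i$ is not a neighbor of $r$. If $i$ is a neighbor, it can change $H$ by at least $4\alpha$ for some pair $e,e'$. Thus $i$ is a neighbor exactly when, for some pair, changing $X_i$ can change the selected $H_1+H_2$ by at least $2\alpha$. Running over all $r$ takes time $O(n^{\Delta+2})$.

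This proof also applies to a Bayesian network with a known ordering and at most $\Delta$ parents per node, whose tables are proportional to $\exp(\psi_r(x_r)+\sum_i\psi_{ri}(x_r,x_i))$ with potentials as in Assumption~\ref{as:main}. Replace $X_{\bar r}$ by the predecessors of $r$. The bound $p_0^j$ follows by generating the nodes in order, so no bound on the number of children is needed.

\paragraph{Proof of the second statement.} Let $J_r$ be the vector of couplings at $r$, and write $X$ for $X_{\bar r}$ in inner products. Suppose first that $\Delta\le2k-2$. A candidate is now a pair of vectors $a,a'$ with entries in $\epsilon\mathbb Z\cap[-\beta,\beta]$. Their supports are disjoint, of sizes at most $\lceil\Delta/2\rceil$ and $\lfloor\Delta/2\rfloor$. Put
\[
\phi=X_r\big(e^{-2X_r\,a\cdot X}+e^{-2X_r\,a'\cdot X}\big),\qquad
\score=\max_{i\ne r}|\E[\phi X_i]|,\qquad D=(J_r-a-a')\cdot X .
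\]
Each of the two terms of $\phi X_i$ is a function of at most $k$ of the products $X_rX_j$. It is therefore an even function of at most $k+1$ spins. As $k$ is even, \eqref{eq:parity} shows that its mean is available from moments of order at most $k$. A direct calculation gives
\[
\E[\phi\mid X_{\bar r}]=\frac{2\cosh((a-a')\cdot X)}{\cosh(J_r\cdot X)}\,\sinh D .
\]
So~\eqref{eq:score} holds as before, and the selected candidate has $\|J_r-a-a'\|_1=\|D\|_\infty\le C\sqrt\epsilon$. For small $\epsilon$, the neighbors of $r$ are the coordinates at which $|a+a'|$ exceeds $\alpha/2$.

The remaining case is $k=2$ and $\Delta=3$. For grid vectors $a$ with at most three nonzero entries, consider the logistic loss
\[
\mathcal L(a)=\E\big[\log\cosh(a\cdot X)-X_r\,a\cdot X\big].
\]
The first term is an even function of three spins, so it has degree at most two; this is the star--triangle identity. A $(2,\epsilon)$-summary therefore gives $\mathcal L(a)$ to within $C\epsilon$. Since $\E[X_r\mid X_{\bar r}]=\tanh(J_r\cdot X)$, Taylor's theorem gives
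\[
c\,\E D^2\le\mathcal L(a)-\mathcal L(J_r)\le\tfrac12\E D^2,\qquad D=(J_r-a)\cdot X .
\]
The minimizer of the estimated loss thus has $\|J_r-a\|_1\le C\sqrt\epsilon$, and we conclude by the same threshold. \qed

\end{document}
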